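\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Oh}{\widehat{O}}
\newcommand{\maybe}{\mathsf{S}^{?}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dec}{dec}
\DeclareMathOperator{\st}{state}

\title{Exact reachability in sparse MDPs: almost quadratic certification\\
and almost cubic optimization in expected bit complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Giro showed that a finite-precision model checker for Markov decision
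processes can be made exact by using its scheduler as the starting basis of an
exact simplex solver. His theorem puts a condition on the scheduler and gives
no bound on the cost of the exact arithmetic. We present a randomized method
that accepts any scheduler and is always correct. Suppose that $n$ states, $m$
transitions and $N$ non-zero probabilities remain after the usual qualitative
preprocessing, and that the probabilities of each transition have a common
denominator at most $2^L$. The method computes the exact reachability
probabilities of the scheduler, and decides whether they are optimal, in
$(NnL)^{1+o(1)}$ expected bit operations. If they are not, it finds an optimal
scheduler and its exact probabilities in $(mNnL)^{1+o(1)}$ expected bit
operations. No assumption is made on conditioning. For sparse models, where
$N=O(n)$, the exponents of $n$ are $2$ and $3$, against $9/4$ and at least
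$13/4$ in the best earlier bounds we know of. For such models the first bound
matches the worst-case length of the output up to a subpolynomial factor.
\end{abstract}

\section{Introduction}

Quantitative verification of a Markov decision process (MDP) comes down to
computing the largest or the smallest probability, over all schedulers, of
reaching a set of target states~\cite{FKNP}. For rational models the answers
are rational, but model checkers usually work in floating point and only
approximate them.

Giro~\cite{Giro} proposed to recover the exact answers from the scheduler that
the model checker believes to be optimal. Call a scheduler \emph{apt} if it
reaches the target with positive probability from every state whose optimal
probability is positive. His main theorem says that an apt scheduler defines a
basis of the linear program of the MDP, from which the simplex method obtains
the exact optimum, and that no pivot is needed if the scheduler is optimal.

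This leaves two costs without a bound. Even for an optimal scheduler, a linear
system must be solved exactly. For any other scheduler, the number of pivots
is not controlled.

We bound both the cost of checking a scheduler and the cost of replacing it
(Theorem~\ref{thm:main}). Consider a sparse model, with $n$ states, $O(n)$
non-zero probabilities and denominators of $O(\log n)$ bits. We evaluate and
check any scheduler in $n^{2+o(1)}$ expected bit operations, and writing down
its probabilities may already take $\Omega(n^2)$ bits. If the check fails, we
find the exact optimum in $n^{3+o(1)}$ expected bit operations. General methods
give $n^{\omega+o(1)}$ for the first task~\cite{Sto}, and bounds no better
than $n^{\omega+1}$ for the second~\cite{CLS,LPomega}. Here $\omega$ is the
exponent of matrix multiplication, for which the best bound is now
$9/4$~\cite{omega}. We also dispense with aptness, although that part is easy.

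Almost linear time solvers for Markov chains are known~\cite{CKP17}, and we use
one as a subroutine. Their bit complexity, however, contains a power of the
logarithm of the condition number and of the accuracy. In exact model checking
both logarithms can be of order $n$. For instance, a chain that advances along
a path with probability $1/2$, and otherwise restarts, needs about $2^n$ steps
to reach the end.

Our method rests on two results. The first is that, once each edge of a chain
is weighted by the expected number of times it is used, the linear system of
the chain can be solved in almost linear time \emph{per bit}, however much the
weights differ. The second concerns the Newton systems of an interior point
method for the MDP. After about $\sqrt m$ randomly chosen states are treated
separately, where $m$ is the number of transitions, such a system reduces to
about $\sqrt m$ low-precision solves with a chain.

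Section~\ref{sec:prelim} collects definitions and known results.
Section~\ref{sec:method} gives the method and its proof.
Section~\ref{sec:compare} compares the running times with earlier ones, and
Section~\ref{sec:discussion} discusses the origin of the techniques and what
remains open.

\section{Preliminaries}\label{sec:prelim}

Products, quotients and inequalities of vectors are componentwise. We write
$a=(1\pm\eps)b$ for $|a-b|\le\eps b$. An unmarked norm is the maximum norm or
the operator norm induced by it.

\subsection{Markov decision processes}

An MDP has finitely many states and transitions. A transition $\mu$ is a
probability distribution on the states, enabled in one state $\st(\mu)$. Every
state has an enabled transition, and a \emph{scheduler} $\eta$ selects one,
$\eta(s)$, in each state $s$. Given a target set $U$, let $v^*_s$ be the
maximum (or, in the minimum problem, the minimum) probability of reaching $U$
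from $s$.

Let $\maybe$ be the set of states $s\notin U$ with $v^*_s>0$. It is found by
graph algorithms~\cite{FKNP} and, as in~\cite{Giro}, we receive it from the
model checker. We make all other states absorbing, which does not change
$v^*$, and consider only the transitions enabled in $\maybe=\{1,\dots,n\}$.
There are $m$ of them, of which $d_s$ are enabled in $s$. Together they have
$N$ non-zero probabilities, so $n\le m\le N$. Each transition is given by
integer numerators over a denominator at most $2^L$, where $L\ge1$. We put
\[ D=4^{nL},\qquad \nu=4NL . \]

For a scheduler $\eta$, let $v^\eta\in\R^n$ be its vector of reachability
probabilities, and let $P^\eta_{st}=\eta(s)(t)$ and $r^\eta_s=\eta(s)(U)$ for
$s,t\in\maybe$. Thus $(I-P^\eta)v^\eta=r^\eta$. The scheduler is \emph{apt} if
$v^\eta>0$ and \emph{optimal} if $v^\eta=v^*$. The \emph{slack} of $\mu$ at
$x\in\R^n$ is
\[ x_{\st(\mu)}-\sum_{t\in\maybe}\mu(t)x_t-\mu(U) \]
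in the maximum problem, and the negative of this in the minimum problem. It is
classical that optimal schedulers exist, that no slack at $v^*$ is negative,
and that in the minimum problem all schedulers are apt~\cite{FKNP,Put}. For an
apt $\eta$, the vector $v^\eta$ and its slacks form the basic solution
of~\cite{Giro}. The next lemma is standard.

\begin{lemma}\label{lem:basic}
Let $\eta$ be any scheduler, and let $Q$ be the restriction of $I-P^\eta$ to
$S_\eta=\{s:v^\eta_s>0\}$. Then $Q^{-1}\ge0$ and $\nm{Q^{-1}}\le D$. The
entries of $v^\eta$ have a common denominator at most $D$. The scheduler is
optimal if and only if no slack at $v^\eta$ is negative.
\end{lemma}
\begin{proof}
From every state of $S_\eta$, the target is reached within $n$ steps with
probability at least $2^{-nL}$. So the Neumann series for $Q^{-1}$ converges
and has row sums at most $n2^{nL}\le D$. Multiplying each equation by its
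denominator gives an integer system whose matrix has rows of $1$-norm at most
$2^{L+1}$. By Hadamard's inequality its determinant is at most $D$.

Suppose that no slack at $v^\eta$ is negative, and let $\eta^*$ be optimal,
hence apt. In the maximum problem,
$(I-P^{\eta^*})v^\eta\ge r^{\eta^*}$ gives $v^\eta\ge v^*$. In the minimum
problem both inequalities are reversed. Either way, $v^\eta=v^*$.
\end{proof}

\subsection{Linear programming for Markov decision processes}\label{sec:lp}

To optimize, we introduce the discount $1-\alpha$ with $\alpha=1/(8D^3)$. Let
$A$ be the $m\times n$ matrix $A_{\mu t}=[t=\st(\mu)]-(1-\alpha)\mu(t)$, and
let $B$ be the $n\times m$ matrix $B_{s\mu}=[s=\st(\mu)]$. Put $b_\mu=\mu(U)$
for the maximum and $b_\mu=-\mu(U)$ for the minimum.

A positive vector $f\in\R^m$, with $F=\diag(f)$, defines the randomized
scheduler that picks enabled transitions in proportion to $f$. Its discounted
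values for the rewards $b$ are $x(f)=(BFA)^{-1}BFb$. We call $f$ a \emph{flow}
if $A^\top f=\one$. Then $b^\top f=\one^\top x(f)$, and $\nm f_1\le n/\alpha$
because $A\one\ge\alpha\one$. The optimal discounted values $x^*$ satisfy
$x^*\ge x(f)$, and $\one^\top x^*$ is the supremum of $b^\top f$ over all
flows~\cite{Put}.

Discounting lowers the reachability probabilities of $\eta$ by
$\alpha(I-(1-\alpha)P^\eta)^{-1}P^\eta v^\eta$. This is non-negative, and it
is at most $\alpha D$ if $\eta$ is apt. Optimal schedulers are apt, and for the
minimum all schedulers are. Therefore
\begin{equation}\label{eq:discount}
 \nm{v^*-x^*}\le\frac1{8D^2}\ \text{ for the maximum},\qquad
 \nm{v^*+x^*}\le\frac1{8D^2}\ \text{ for the minimum}.
\end{equation}

We use the primal path-following method of Roos and Vial~\cite{RV}. For a flow
$f$, let $\Pi_f$ be the orthogonal projection onto the kernel of $A^\top F$.
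For a cost vector $c\in\R^m$ put
\[ \dec(f,c)=\nm{\Pi_f(\one-fc)}_2=\min_x\nm{\one-f(c-Ax)}_2 . \]
We say that $f$ is \emph{centred} for $c$ if $\dec(f,c)\le1/4$. In that case
the minimizer $x$ gives a vector $\bar c=c-Ax$ with $3/4\le f\bar c\le5/4$.
The following properties are well known.

\begin{lemma}\label{lem:path}
Let $f$ and $f'$ be flows.
\begin{enumerate}
\item[(i)] If $\sigma=\Pi_f(\one-fc)$ has $\nm\sigma_2<1$, then the
\emph{Newton iterate} $f^+=f(\one+\sigma)$ is a flow, and
$\dec(f^+,c)\le\nm\sigma_2^2$.
\item[(ii)] $\dec(f,(1+h)c)\le(1+|h|)\dec(f,c)+|h|\sqrt m$, and
$\dec(f,c')\le\dec(f,c)+\nm{f(c-c')}_2$. If $\dec(f,c)\le1$ and
$f'=(1\pm\eps)f$, then $\dec(f',c)\le\dec(f,c)+2\eps\sqrt m$.
\item[(iii)] If $f$ is centred for $c$, and $f'$ is centred for $ac$ with
$1/2\le a\le2$, then $f'\le5mf$.
\item[(iv)] If $f$ is centred for $-tb$ with $t>0$, then
$\nm{x^*-x(f)}\le2m/t$.
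\end{enumerate}
\end{lemma}
\begin{proof}
For (i), we have $A^\top F\sigma=0$, and $f\bar c=\one-\sigma$ gives
$\one-f^+\bar c=\sigma^2$. Part (ii) follows from the triangle inequality,
using the minimizer $x$ for $(f,c)$, scaled by $1+h$ in the first case.

For (iii), let $\bar c'$ belong to $(f',ac)$. The vector $\bar c'/a-\bar c$ is
in the range of $A$, so it is orthogonal to $f'-f$. Hence
$\bar c^\top f'\le\bar c^\top f+\bar c'^\top f'/a\le15m/4$, while
$\bar c\ge3/(4f)$.

For (iv), every flow $f'$ has $tb^\top(f'-f)=\bar c^\top(f-f')\le5m/4$. This
bounds the sum of the entries of the non-negative vector $x^*-x(f)$ by
$5m/(4t)$.
\end{proof}

\subsection{Cost model and known tools}

We count bit operations on a random access machine with fast integer
arithmetic, and write $\Oh(X)$ for $O(X\nu^{o(1)})$. All floating-point
exponents have $O(\log\nu)$ bits. Randomized subroutines are stopped if they
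exceed their time bound. They fail with probability at most $\nu^{-a}$, for any
constant $a$ we choose, and are called $\nu^{O(1)}$ times in one attempt. We
therefore assume in the lemmata that all calls succeed. Final answers are
checked exactly.

We use three published results. The first is the solver of Cohen et
al.~\cite[Theorem~4.1]{CKP17}, in the fixed-point form stated
in~\cite[Lemma~3.3]{GNY}. We need only the following polynomially conditioned
case.

\begin{fact}\label{fact:solver}
Let $X$ be a square integer matrix with $k\le\nu^{O(1)}$ non-zero entries,
non-positive off-diagonal entries, and positive row and column sums. Let $y$ be
an integer vector, and let all entries of $X$ and $y$ have absolute value
$\nu^{O(1)}$. For every constant $a$, a vector $x$ with
$\nm{Xx-y}\le\nu^{-a}$ can be computed in $\Oh(k)$ bit operations, with failure
probability at most $\nu^{-a}$.
\end{fact}

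\begin{fact}[continued fractions, see \cite{vzGG}]\label{fact:cf}
A fraction in $[0,1]$ with denominator at most $D$ can be recovered in
$\Oh(\log D)$ bit operations from an $O(\log D)$-bit approximation with error
less than $1/(2D^2)$.
\end{fact}

\begin{fact}[matrix Chernoff bound \cite{Tropp}]\label{fact:chernoff}
Let $Y_i$ be independent random positive semidefinite $m\times m$ matrices
with $\nm{Y_i}_2\le\rho$ and $\sum_i\mathbb{E}Y_i=I$. Then
$\sum_iY_i\succeq I/2$ with probability at least $1-me^{-1/(8\rho)}$.
\end{fact}

\section{A fast method for exact solutions}\label{sec:method}

The method takes the set $\maybe$ and an arbitrary scheduler $\eta$ from the
model checker.

\begin{center}
\fbox{\parbox{0.92\linewidth}{\textbf{Algorithm 1.}
\begin{enumerate}
\item Compute $v^\eta$ and all its slacks exactly (Theorem~\ref{thm:eval}). If
no slack is negative, return $\eta$ and $v^\eta$.
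\item Approximate $v^*$ with error less than $1/(2D^2)$
(Theorem~\ref{thm:opt}). Convert the result into a vector $x$ of fractions by
Fact~\ref{fact:cf}.
\item Search backwards from $U$ along the transitions whose slack at $x$ is
zero. Let $\eta$ select, in each state, the transition through which that state
was first found. Go to step~1.
\end{enumerate}
If step 2 or 3 exceeds its time bound or produces no scheduler, return to
step~2.}}
\end{center}

\begin{theorem}\label{thm:main}
For the maximum and for the minimum, and for every input scheduler,
Algorithm~1 terminates with probability one and returns an optimal scheduler
and the exact vector $v^*$.
\begin{enumerate}
\item[(a)] It evaluates the input scheduler exactly, and decides whether it is
optimal, in $\Oh(NnL)$ expected bit operations. For an optimal scheduler this
is the whole cost.
\item[(b)] In all cases the expected number of bit operations is $\Oh(mNnL)$.
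\end{enumerate}
\end{theorem}

We prove the theorem at the end of this section. We first build a solver for
weighted graphs, and then apply it to steps 1 and 2.

\subsection{Balanced graphs}

Consider a strongly connected directed graph on $V=\{0,\dots,n\}$, with edge
set $E$, $|E|\le\nu$, and positive weights $w\in\R^E$. Loops and parallel edges
are allowed. An edge $e$ goes from $e^-$ to $e^+$. For $u\in\R^V$ put
$(\iota u)_e=u(e^-)$ and $(\nabla u)_e=u(e^-)-u(e^+)$. For $\phi\in\R^E$, let
$(\dv\phi)_i$ be the sum of $\phi$ over the edges leaving $i$, minus its sum
over the edges entering $i$. Define
\[ \Lap u=\dv(w\,\iota u). \]
The matrix $\Lap$ is irreducible, its off-diagonal entries are non-positive,
and its columns sum to zero.

For $S\subseteq V$, let $\partial S$ be the set of edges with exactly one end
in $S$. A vector applied to a set denotes the sum over that set. For $r\in\R^V$
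with $r(V)=0$, put
\[ \nm r_w=\max_{\emptyset\ne S\ne V}\frac{|r(S)|}{w(\partial S)},
 \qquad\text{so that}\qquad \nm{\dv(w\psi)}_w\le\nm\psi . \]
We identify $\R^n$ with the vectors that vanish at vertex $0$. In matrix
products, $\iota$ and $\nabla$ are restricted to $\R^n$. Put
$K=\iota^\top\diag(w)\nabla$. For $u\in\R^n$, the vector $K^\top u$ is $\Lap u$
without its coordinate $0$.

\begin{definition}
A \emph{circulation} is a vector $w^*\in\R^E$ with $\dv w^*=0$. The weights $w$
are \emph{$\delta$-balanced} if there is a circulation $w^*=(1\pm\delta)w$.
\end{definition}

Let $u\in\R^V$ take the values $t_0<\dots<t_k$, and let
$S_j=\{i:u_i\ge t_j\}$. A positive circulation has equal weight leaving and
entering $S_j$. Edges that leave start at a value at least $t_j$, and edges
that enter start at a value at most $t_{j-1}$. Hence
\begin{equation}\label{eq:level}
 (t_j-t_{j-1})\,w^*(\partial S_j)\le2\,\dv(w^*\iota u)(S_j)
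 \qquad(1\le j\le k\le n).
\end{equation}

\begin{lemma}\label{lem:stable}
Let $w$ be $\delta$-balanced with $\delta\le1/(12n)$.
\begin{enumerate}
\item[(i)] Every $r$ with $r(V)=0$ equals $\Lap u$ for exactly one $u\in\R^n$,
and $\nm u\le3n\nm r_w$.
\item[(ii)] The matrix $H=K^{-\top}\nabla^\top\diag(w)$ satisfies
$\Lap H\psi=\dv(w\psi)$, $H\iota=I$ and $\nm H\le3n$. The vector
$z=\one-H\one\in\R^V$ satisfies $\Lap z=0$, $z_0=1$ and
$\nm{z-\one}\le3n\delta$.
\item[(iii)] If $w'=(1\pm\eps)w$ also satisfies the hypothesis, then its matrix
$H'$ has $\nm{H-H'}=O(n^2\eps)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $u\in\R^n$, bound each difference $t_j-t_{j-1}$ by~\eqref{eq:level} and
sum over $j$. This gives
\[ \nm u\le\frac{2n}{1-\delta}\bigl(\nm{\Lap u}_w+\delta\nm u\bigr), \]
and so $\nm u\le3n\nm{\Lap u}_w$. Thus $\Lap$ is injective on $\R^n$, and (i)
follows by counting dimensions. Part (ii) follows from (i) and from
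$\nm{\dv w}_w=\nm{\dv(w-w^*)}_w\le\delta$. For (iii), apply (i) to the identity
$\Lap(H-H')\psi=\dv\bigl((w-w')(\psi-\iota H'\psi)\bigr)$.
\end{proof}

So $H$ has polynomial norm even when $K$ is exponentially ill-conditioned. From
now on the weights are given in floating point. By (iii), only their leading
$O(k+\log\nu)$ bits matter when we want $k$ bits of a product with $H$ or
$H^\top$. The next lemma is the main step towards the solver.

\begin{lemma}\label{lem:sweep}
For every constant $a$ there is a constant $a'$ with the following property. If
$w$ is $\nu^{-a'}$-balanced, then $H$ and $H^\top$ can be applied to a vector
of norm at most $1$, with error at most $\nu^{-a}$, in $\Oh(|E|)$ bit
operations.
\end{lemma}
\begin{proof}
Let $\Gamma=\nu^{\Theta(1)}$ be a sufficiently large power of two. The
constants in the error estimates below do not depend on $\Gamma$. By the choice
of $a'$, we may assume that the weights have $O(\log\nu)$ significant bits and
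are $\delta$-balanced with $\delta=\Gamma^{-2}$.

\medskip\noindent\emph{The sweep.}
A \emph{level} is a power of two $\theta$. At level $\theta$, an edge is
\emph{heavy} if $w_e>\Gamma\theta$, \emph{light} if $w_e<\theta/\Gamma$, and
\emph{medium} otherwise. Let $w^\theta$ equal $w$ on medium edges and $0$
elsewhere. The \emph{clusters} are the connected components of $V$ under the
heavy edges, ignoring directions. A cluster is \emph{active} if a medium edge
joins it to another cluster.

Given $\psi\in\R^E$, start with $u=0\in\R^V$ at a level where all edges are
light. Halve $\theta$ repeatedly until all edges are heavy. At each level
replace $u$ by $u+\Delta$, where $\Delta$ is constant on each cluster, vanishes
on inactive clusters, and satisfies
\begin{equation}\label{eq:sweep}
 \Delta_C+\theta^{-1}\dv\bigl(w^\theta(\iota(u+\Delta)-\psi)\bigr)(C)
 =\xi_{\theta,C}\qquad\text{for every active }C .
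\end{equation}
The intended right-hand side is $\xi=0$. We analyse an arbitrary $\xi$, because
this will control rounding errors in both $H$ and $H^\top$.

As a system in $\Delta$, \eqref{eq:sweep} has non-positive off-diagonal entries
and column sums $1$. The sum of row $C$ is $1+\dv(w^\theta-w^*)(C)/\theta$. No
heavy edge lies in $\partial C$, so this is at least
$1-\nu(\delta\Gamma+2/\Gamma)\ge1/2$. Thus the system is non-singular. After
scaling to integers, both its matrix and the transpose are of the kind in
Fact~\ref{fact:solver}. Each edge is medium at $O(\log\Gamma)$ levels, so all
these systems together have $J=O(|E|\log\Gamma)$ non-zero coefficients. In
particular, at most $J$ levels change $u$.

\medskip\noindent\emph{The residual.}
Let $\beta$ be the largest of $\nm\psi$, $\nm\xi$ and all the values of $\nm u$
during the sweep. Let $r=\dv(w(\iota u-\psi))$ be the residual at the end of
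level $\theta$. Taking $\xi_{\theta,C}=0$ for inactive clusters, every cluster
satisfies
\begin{equation}\label{eq:cluster}
 r(C)=\theta(\xi_{\theta,C}-\Delta_C+\ell_C),\quad
 |\ell_C|\le2\nu\beta/\Gamma,
 \qquad\text{and so}\qquad \sum_C|r(C)|=O(\nu\beta\theta).
\end{equation}
Here $\ell_C$ is the contribution of the light edges.

The level changes the residual by $\Lap\Delta$. Its clusters are unions of
clusters of level $2\theta$, so~\eqref{eq:cluster} at both levels gives
$\sum_C|(\Lap\Delta)(C)|=O(\nu\beta\theta)$. The same bound holds with $w^*$ in
place of $w$, because edges between clusters have weight at most
$\Gamma\theta$. The level sets of $\Delta$ are unions of clusters, so
summing~\eqref{eq:level} gives
$\sum_ew^*_e|(\nabla\Delta)_e|=O(\nu^2\beta\theta)$. Since $w^*$ is a
circulation, $\dv(w^*\iota\Delta)_i=-\sum_{e^+=i}w^*_e(\nabla\Delta)_e$.
Consequently, for every set $S$,
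\begin{equation}\label{eq:change}
 |(\Lap\Delta)(S)|\le O(\nu^2\beta\theta)+2\delta\beta\,w(\partial S).
\end{equation}

Suppose that $\partial S$ contains a heavy edge at the current level. Let
$\theta_S$ be the last level at which it contained none, so that
$\theta_S<2w(\partial S)/\Gamma$. At that level $S$ was a union of clusters,
and~\eqref{eq:cluster} bounded $|r(S)|$. Add~\eqref{eq:change} over the later
levels that change $u$. The first terms form a geometric series, and there are
at most $J$ second terms. We obtain
\begin{equation}\label{eq:heavy}
 |r(S)|=O(\nu^2\beta/\Gamma)\,w(\partial S)
 \qquad\text{whenever $\partial S$ contains a heavy edge.}
\end{equation}

\medskip\noindent\emph{A bound on $\beta$.}
Fix a level and choose one representative vertex in each cluster. Let $\Theta$
be the diagonal matrix with $\theta$ at the representatives and $0$ elsewhere.
Let $\bar r$ have the entry $r(C)$ at the representative of $C$, and $0$
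elsewhere. If $S$ is a union of clusters, then $(r-\bar r)(S)=0$. Otherwise
$\partial S$ contains a heavy edge, and $w(\partial S)>\Gamma\theta$.
So~\eqref{eq:cluster} and~\eqref{eq:heavy} give
$\nm{r-\bar r}_w=O(\nu^2\beta/\Gamma)$. By Lemma~\ref{lem:stable},
$r-\bar r=\Lap g$ for some $g$ with $\nm g=O(\nu^3\beta/\Gamma)$.

Let $v=u-H\psi-g$, with $u$ taken at the end of the level. Then
$\Lap v=\bar r$. Regarding $\xi_\theta$ and $\ell$ as vectors that are constant
on clusters, \eqref{eq:cluster} becomes
\[ (\Theta+\Lap)v=\Theta(v-\Delta+\xi_\theta+\ell). \]
The matrix $\Theta+\Lap$ is irreducible and has non-positive off-diagonal
entries. Its column sums are non-negative and not all zero. It therefore has a
non-negative inverse. The non-negative matrix $(\Theta+\Lap)^{-1}\Theta$ fixes
$z$, and hence does not increase the norm $v\mapsto\nm{v/z}$. As
$3/4\le z\le5/4$, the level increases $\nm{(u-H\psi)/z}$ by at most
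$2\nm\xi+O(\nu^3\beta/\Gamma)$. Summing over the levels that change $u$,
\[ \beta\le O(\nu\nm\psi+J\nm\xi)+O(J\nu^3/\Gamma)\,\beta . \]
For large $\Gamma$ the last term is at most $\beta/2$, and therefore
\begin{equation}\label{eq:beta}
 \beta=O(\nu\nm\psi+J\nm\xi).
\end{equation}

Now take $\xi=0$, and define the linear map $Z\psi=u-u_0\one$ from the final
$u$. At the last level, \eqref{eq:heavy} holds for all cuts. The vector
$u-u_0z-H\psi$ lies in $\R^n$ and is mapped to $r$ by $\Lap$.
Lemma~\ref{lem:stable} and~\eqref{eq:beta} give $\nm{Z-H}=O(\nu^4/\Gamma)$, and
so $\nm{Z^\top-H^\top}=O(\nu^5/\Gamma)$. It remains to apply $Z$ and $Z^\top$.

\medskip\noindent\emph{Implementation.}
Collect the unknowns of all levels in one vector $\boldsymbol\Delta$. The
equations~\eqref{eq:sweep} form a block lower triangular system
$\mathbf M\boldsymbol\Delta=\mathbf Q\psi+\xi$, and
$Z=\mathbf P\mathbf M^{-1}\mathbf Q$, where $\mathbf P$ adds the updates and
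subtracts $u_0\one$. All three matrices have polynomially bounded entries.
Taking $\psi=0$ in~\eqref{eq:beta} gives $\nm{\mathbf M^{-1}}=O(J)$, and hence
$\nm{\mathbf M^{-\top}}=O(J^2)$.

Solve with $\mathbf M$ by forward substitution, or with $\mathbf M^\top$ by
backward substitution. For each diagonal block use Fact~\ref{fact:solver} and
round the result to a fixed grid of $O(\log\nu)$ binary places. Do all other
operations exactly. At any time, the blocks computed so far are part of the
exact solution for a right-hand side perturbed by an inverse polynomial of our
choice. By the bounds on the two inverses, all numbers stay polynomially
bounded and the final error is as small as required.

The clusters of all levels form a laminar family. After sorting the edges,
Kruskal's algorithm finds this family and an order of $V$ in which every
cluster is an interval. Levels without medium edges are skipped. Forward
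substitution adds numbers to intervals and reads $u$ at the tails of medium
edges. Backward substitution does the transposed operations: it adds numbers at
those tails and reads sums over intervals. Products with $\mathbf P$ and
$\mathbf P^\top$ use the same operations, and $\mathbf Q$ has
$O(|E|\log\Gamma)$ non-zero entries. There are $O(|E|\log\Gamma)$ operations in
all, and a segment tree performs each with $O(\log\nu)$ additions. The total
cost is $\Oh(|E|)$.
\end{proof}

\begin{lemma}\label{lem:refine}
There is a constant $a_0$ with the following property. If $w$ is
$\nu^{-a_0}$-balanced and $1\le k\le\nu^{O(1)}$, then $H$ and $H^\top$ can be
applied to a vector of norm at most $1$, with error at most $2^{-k}$, in
$\Oh(|E|k)$ bit operations.
\end{lemma}
\begin{proof}
Take a spanning tree of maximum weight, ignoring directions. Let $R\psi$ be the
unique vector supported on the tree with $\dv(wR\psi)=\dv(w\psi)$. The entry
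$R_{eg}$ is $\pm w_g/w_e$ if $e$ lies on the tree path between the ends of $g$,
and is $0$ otherwise. In the first case $w_g\le w_e$. Hence
$\nm R,\nm{R^\top}\le\nu$. Both $R\psi$ and $H\psi$ depend only on
$\dv(w\psi)$, so
\[ HR=H,\qquad R\iota H=R . \]

If $\nm{u-H\psi}\le\eps$ with $u\in\R^n$, these identities and $H\iota=I$ give
\[ H\psi=u+HR(\psi-\iota u),\qquad
 \nm{R(\psi-\iota u)}=\nm{R\iota(H\psi-u)}\le\nu\eps . \]
Similarly, if $\nm{p-H^\top\rho}\le\eps$ and $p'=R^\top p$, then
\[ H^\top\rho=p'+H^\top(\rho-\iota^\top p'),\qquad
 \nm{\rho-\iota^\top p'}=\nm{\iota^\top R^\top(H^\top\rho-p)}\le\nu^2\eps . \]
In either case, call a routine with error $\eps$ on the input, and call it
again on the rescaled remainder. If the remainder is computed with
$O(\log(\nu/\eps))$ bits, the combined error is at most $\nu^3\eps^2$.

We check that this many bits suffice for the products with $R$ and $R^\top$.
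Root the tree. Split the tree path of each edge $g$ into $O(\log\nu)$ vertical
segments whose lengths are powers of two. Add $\pm w_g\psi_g$ to a register for
each of these segments. From the longest segments to the shortest, add each
register to the registers of its two halves. Finally divide the register of
each tree edge $e$ by $w_e$. This computes $R\psi$ with $O(|E|\log\nu)$
operations. Input $g$ reaches output $e$ along one route if $R_{eg}\ne0$, and
along none otherwise. Floating point with $j\ge C\log\nu$ significant bits, for
a large constant $C$, therefore has error at most
$\nu^{O(1)}2^{-j}\sum_g|R_{eg}\psi_g|$ in output $e$. The reversed circuit
computes $R^\top$ and has the same property.

Lemma~\ref{lem:sweep} provides a routine with error $\nu^{-3}/2$. After $i$
rounds of the construction the error is $\nu^{-3}2^{-2^i}$. We truncate the
arguments of that routine to $O(2^i+\log\nu)$ bits. Its cost satisfies
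$C_i=2C_{i-1}+\Oh(|E|2^i)$, so $C_i=\Oh(|E|2^i(i+1))$. Take
$i=\lceil\log_2k\rceil$.
\end{proof}

All the graphs below have an edge $0\to t$ of weight $1$ for every $t\ne0$. On
that edge, $H^\top\rho=w\nabla K^{-1}\rho$ has the entry $-(K^{-1}\rho)_t$. So
$-K^{-1}$ is a submatrix of $H^\top$, and Lemma~\ref{lem:refine} also computes
products with $K^{-1}$ and $K^{-\top}$.

\subsection{Evaluating a scheduler}

To use the solver on a Markov chain, we must first find balanced weights.

\begin{lemma}\label{lem:chain}
Let $P\ge0$ be a square matrix of order at most $n$, with at most $N$ non-zero
entries and row sums at most $1$. Let $Q=I-P$ satisfy
$\nm{Q^{-1}}\le2^\lambda$, where $1\le\lambda\le\nu^{O(1)}$. Suppose that the
entries of $P$ and the row sums of $Q$ are available to $O(\lambda+\log\nu)$
significant bits. Then $Q^{-1}$ and $Q^{-\top}$ can be applied to a vector of
norm at most $1$, with error at most $2^{-\lambda}$, in $\Oh(N\lambda)$ bit
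operations.
\end{lemma}
\begin{proof}
For $\kappa\ge0$ let $Q_\kappa=Q+\kappa I$ and
$y_\kappa=Q_\kappa^{-\top}\one>0$. For a positive vector $y$, form the graph
with weights
\[ w_{s\to t}=y_sP_{st},\qquad w_{s\to0}=y_s(Q_\kappa\one)_s,\qquad
 w_{0\to t}=1 , \]
omitting edges of weight zero. It is strongly connected, its matrix $K$ is
$\diag(y)Q_\kappa$, and for $y=y_\kappa$ its weights are a circulation.

Let $\delta=\nu^{-a_0}/8$. If we know $y=(1\pm3\delta)y_\kappa$, then
Lemma~\ref{lem:refine} applies to this graph, and
\begin{equation}\label{eq:scaled}
 Q_\kappa^{-\top}\rho=y\,(K^{-\top}\rho),\qquad
 Q_\kappa^{-1}\rho=K^{-1}(y\rho).
\end{equation}
In particular, for $\nm\rho=O(n)$ and any inverse polynomial $\eps$, we get
$Q_\kappa^{-\top}\rho$ with componentwise error at most $\eps y_\kappa$ in
$\Oh(N)$ bit operations.

Start with the least power of two $\kappa\ge n/\delta$. Then
$Q_\kappa^\top(\one/\kappa)=(1\pm\delta)\one$. Since $Q_\kappa^{-1}\ge0$, we
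have $\one/\kappa=(1\pm\delta)y_\kappa$.

To pass from $\kappa$ to $\kappa/2$, start from $v=0$ and iterate
\[ v\leftarrow Q_\kappa^{-\top}(\one+\kappa v/2), \]
each time with componentwise error at most $\eps y_\kappa$. The fixed point of
the exact iteration is $y_{\kappa/2}$. Since $Q_\kappa\one\ge\kappa\one$, we
have $\nm{\kappa Q_\kappa^{-\top}}_1\le1$. The quantity
$\kappa\nm{v-y_{\kappa/2}}_1$ is thus at most $2n$ initially. Each iteration
halves it and adds at most $\eps n$. Hence the right-hand sides have norm
$O(n)$, and after $O(\log(1/\eps))$ iterations the quantity is at most
$3\eps n$. The next iterate differs from $y_{\kappa/2}$, componentwise, by at
most
\[ \tfrac32\eps n\,Q_\kappa^{-\top}\one+\eps y_\kappa
 \le3\eps n\,y_{\kappa/2}. \]
With $\eps=\delta/(3n)$, we have restored the relative accuracy $\delta$ at a
cost of $\Oh(N)$.

Finally,
$y_\kappa\le y_0=Q_\kappa^{-\top}(\one+\kappa y_0)\le(1+\kappa n2^\lambda)y_\kappa$.
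After $O(\lambda+\log\nu)$ halvings we therefore hold $y=(1\pm3\delta)y_0$, and
$\nm y\le2n2^\lambda$. Now use~\eqref{eq:scaled} for $\kappa=0$, with
$k=O(\lambda+\log\nu)$ in Lemma~\ref{lem:refine}.
\end{proof}

\begin{theorem}\label{thm:eval}
For any scheduler $\eta$, the vector $v^\eta$ and all its slacks can be
computed exactly in $\Oh(NnL)$ expected bit operations.
\end{theorem}
\begin{proof}
A graph search finds $S_\eta$, and $v^\eta$ vanishes outside it. By
Lemma~\ref{lem:basic}, we can apply Lemma~\ref{lem:chain} on $S_\eta$ with
$2^\lambda=4D^2$. Fact~\ref{fact:cf} then recovers $v^\eta=Q^{-1}r^\eta$. We
compute the slacks in rational arithmetic. Every partial sum has a reduced
denominator at most $2^LD$, so this costs $\Oh(NnL)$.

We accept the result if the transitions $\eta(s)$, for $s\in S_\eta$, all have
slack zero. As $Q$ is non-singular, an accepted result is correct. If the test
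fails or the time bound is exceeded, we repeat. The expected number of attempts
is $O(1)$.
\end{proof}

\subsection{Finding an optimal scheduler}

We return to the notation of Subsection~\ref{sec:lp}. The \emph{graph of} a
positive vector $f\in\R^m$ has the following edges. Each transition $\mu$ has
an edge $\st(\mu)\to t$ of weight $f_\mu(1-\alpha)\mu(t)$ for every
$t\in\maybe$ with $\mu(t)>0$. It also has an edge $\st(\mu)\to0$ that carries
the rest of $f_\mu$. In addition, there is an edge $0\to t$ of weight $1$ for
every $t\in\maybe$.

These weights are a circulation exactly when $f$ is a flow, and $K=BFA$. Define
\[ T=FAK^{-1},\qquad\text{so that}\qquad BT=I . \]
Row $\mu$ of $T$ is the sum of the rows of $H^\top$ for the edges of $\mu$.
Lemmata~\ref{lem:sweep} and~\ref{lem:refine} therefore compute products with
$T$ and $T^\top$. For a flow, $\Pi_f$ is the projection onto the orthogonal
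complement of the range of $T$.

The next lemma shows that $T$ has short columns once a few of them have been
projected out. Fix a flow $f$ and a set $\Omega\subseteq\maybe$. Delete the rows
and columns of $K$ in $\Omega$, invert the rest, and pad with zeros to obtain
an $n\times n$ matrix $K^{[\Omega]}\ge0$. Put $T^\Omega=FAK^{[\Omega]}$. The
\emph{backward walk} repeatedly chooses an edge entering its current vertex, in
proportion to the weights, and moves to the tail of that edge. It reaches $0$
with probability one.

\begin{lemma}\label{lem:ground}
Every column of $T-T^\Omega$ is a linear combination of the columns of $T$
indexed by $\Omega$. All entries of $T^\Omega$ lie in $[-1,1]$. Moreover,
column $v$ of $T^\Omega$ has $1$-norm at most $1+\mathbb{E}X_v$. Here $X_v$ is
the sum of $d_s$ over the distinct states $s$ that the backward walk from $v$
visits before it first meets $\Omega\cup\{0\}$.
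\end{lemma}
\begin{proof}
We have $T-T^\Omega=T(I-KK^{[\Omega]})$, and the rows of $I-KK^{[\Omega]}$
outside $\Omega$ are zero. This proves the first claim.

Fix $\mu$, let $s=\st(\mu)$, and put $u_v=T^\Omega_{\mu v}$. Then $u$ vanishes
on $\Omega\cup\{0\}$, and $(K^\top u)_j=f_\mu A_{\mu j}$ for
$j\in\maybe\setminus\Omega$. Since the weights are a circulation, for $j\ne s$
this equation reads
\begin{equation}\label{eq:harmonic}
 \sum_{e^+=j}w_e\bigl(u_j-u(e^-)+[e\text{ belongs to }\mu]\bigr)=0 .
\end{equation}

Suppose that $s\in\Omega$, and stop the walk from $v$ at $\Omega\cup\{0\}$.
By~\eqref{eq:harmonic}, $-u_v$ is the probability that the last edge used
belongs to $\mu$. These probabilities sum to at most $1$ over all such $\mu$.

Suppose that $s\notin\Omega$, and let $x\ge0$ be column $s$ of $K^{[\Omega]}$.
The rows of $K$ have positive sums, and $(Kx)_j=0$ for
$j\notin\Omega\cup\{s\}$. So $x$ attains its maximum at $s$. The numbers
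$f_{\mu'}(Ax)_{\mu'}$, for $\mu'$ enabled in $s$, are therefore non-negative.
They sum to $(Kx)_s=1$, and one of them is $u_s$. Thus $0\le u_s\le1$. Now stop
the walk at $s$ as well. By~\eqref{eq:harmonic}, $u_v$ is the expectation of a
variable that equals $u_s$ or $u_s-1$ if the walk stops at $s$, and $0$
otherwise. Hence $|u_v|$ is at most the probability of visiting $s$ before
$\Omega\cup\{0\}$. Summing over $\mu$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:project}
For every constant $a$ there is a constant $a'$ with the following property.
Given $\hat f=(1\pm\nu^{-a'})f$ for a flow $f$, and a vector $g$ with
$\nm g\le1$, we can compute $\Pi_fg$ with error at most $\nu^{-a}$ in
$\Oh(N\sqrt m)$ bit operations.
\end{lemma}
\begin{proof}
Let $h$ be a power of two in $[\sqrt m,2\sqrt m]$. Draw independent sets
$\Omega_1$ and $\Omega_2$, each containing every state $s$ independently with
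probability $p_s=\min(1,d_s/h)$. With high probability, their union $\Omega$
has $O(\sqrt m+\log\nu)$ elements. Let $T_\Omega$ consist of the columns of $T$
indexed by $\Omega$, and put
\[ \bar P=I-T_\Omega(T_\Omega^\top T_\Omega)^{-1}T_\Omega^\top,\qquad
 G=\bar P\,T\diag(d)\,T^\top\bar P . \]
Let $W$ be the orthogonal complement of the range of $T_\Omega$ within the
range of $T$. The symmetric matrix $G$ vanishes on $W^\perp$. We claim that,
with high probability, its eigenvalues on $W$ lie in $[1,\Lambda]$, where
$\Lambda=O(m\log^2\nu)$ and $\Lambda\ge2$.

\medskip\noindent\emph{Lower bound.}
For $y\in W$ we have $y=TBy$ and $\bar Py=y$. By the Cauchy--Schwarz
inequality,
\[ \nm y_2^2=(T^\top y)^\top By
 \le(y^\top Gy)^{1/2}\Bigl(\sum_s(By)_s^2/d_s\Bigr)^{1/2}
 \le(y^\top Gy)^{1/2}\nm y_2 . \]

\medskip\noindent\emph{Upper bound.}
Apply Lemma~\ref{lem:ground} to $\Omega_1$. Run the backward walk from $v$ all
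the way to $0$, independently of $\Omega_1$, and list its distinct states in
order of first visit. If $X_v>q$, then $\Omega_1$ misses the shortest initial
part of this list on which the $d_s$ sum to more than $q$. This has probability
at most $e^{-q/h}$. Choose $q=O(h\log\nu)$ with a large constant. By Markov's
inequality, with high probability $m\Pr[X_v>q\mid\Omega_1]\le1$ for all $v$. As
$X_v\le m$, every column $\tau_v$ of $T^{\Omega_1}$ then has
$\nm{\tau_v}_2^2\le\nm{\tau_v}_1\le q+2$.

Fix such an $\Omega_1$, and put
\[ Y=\sum_{s:\,p_s<1}d_s\tau_s\tau_s^\top,\qquad
 Y'=\sum_{s\in\Omega_2:\,p_s<1}h\,\tau_s\tau_s^\top . \]
Then $\mathbb{E}Y'=Y$, and each term of $Y'$ has norm at most $h(q+2)$. Let
$\Lambda$ be a large constant times $h(q+2)\log\nu$. Split $\Lambda I$ into
deterministic terms of norm at most $h(q+2)$, and multiply all terms on both
sides by $(Y+\Lambda I)^{-1/2}$. Fact~\ref{fact:chernoff} gives, with high
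probability, $Y'+\Lambda I\succeq(Y+\Lambda I)/2$, that is,
$Y\preceq2Y'+\Lambda I$.

By Lemma~\ref{lem:ground}, $\bar P\tau_s$ is column $s$ of $\bar PT$. It
vanishes for $s\in\Omega$, and in particular whenever $p_s=1$. So
$\bar PY'\bar P=0$ and $G=\bar PY\bar P\preceq\Lambda I$, as claimed.

\medskip\noindent\emph{The iteration.}
The vector $\bar Pg$ is the sum of a vector in $W$ and of $\Pi_fg$, which $G$
maps to zero. Let $\mathcal C_k$ be the Chebyshev polynomials of the first
kind, and put
\[ G'=\frac{(\Lambda+1)I-2G}{\Lambda-1},\qquad
 \zeta=\frac{\Lambda+1}{\Lambda-1}. \]
Take the least $k$ with $\mathcal C_k(\zeta)\ge\nu^{a+2}$. Then
$k=O(\sqrt\Lambda\log\nu)$ and $\mathcal C_k(\zeta)\le6\nu^{a+2}$. The
eigenvalues of $G'$ on $W$ lie in $[-1,1]$, so
$\mathcal C_k(G')\bar Pg/\mathcal C_k(\zeta)$ is within $\nu^{-a-1}$ of
$\Pi_fg$. We evaluate it by the three-term recurrence. An error made in one
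step is multiplied by a Chebyshev polynomial of the second kind in $G'$, whose
$2$-norm is at most $(k+1)\mathcal C_k(\zeta)$. It therefore suffices to apply
$G$ and $\bar P$ with inverse polynomial error.

Lemma~\ref{lem:sweep} on the graph of $\hat f$, together with
Lemma~\ref{lem:stable}(iii), applies $T$ and $T^\top$ with such an error at
cost $\Oh(N)$. We form $T_\Omega^\top T_\Omega$ with $2|\Omega|$ of these
products. Its eigenvalues lie in $[1/m,mn]$, because $BT=I$ and the entries of
$T=T^\emptyset$ lie in $[-1,1]$. We scale it and invert it by repeated squaring
of the Neumann series. This takes $O(\log\nu)$ ordinary matrix products on
$O(\log\nu)$-bit numbers, at cost $\Oh(m^{3/2})$. After that, each product with
$\bar P$ or $G$ costs $\Oh(N+|\Omega|^2)=\Oh(N)$. The total is
$\Oh(N\sqrt m)$.
\end{proof}

\begin{theorem}\label{thm:opt}
With probability at least $1/2$, a vector at distance less than $1/(2D^2)$ from
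$v^*$ can be computed in $\Oh(mNnL)$ bit operations.
\end{theorem}
\begin{proof}
We follow centred flows for a cost $tc$, where $c$ is fixed and $t>0$ varies. A
\emph{step} changes $t$ by a factor within $1\pm1/(10\sqrt m)$ and then takes
the Newton iterate. By Lemma~\ref{lem:path}, $\dec$ rises from at most $1/4$ to
at most $3/8$, and then falls to at most $9/64$. A \emph{phase} halves or
doubles $t$ in $O(\sqrt m)$ steps.

We store only a floating-point vector $\hat f$ with $O(\log\nu)$ significant
bits per entry. \emph{Its flow} is $f_\mu=z_{\st(\mu)}\hat f_\mu$, where $z$ is
the vector of Lemma~\ref{lem:stable} for the graph of $\hat f$. We maintain
that $f$ is centred and that $\hat f=(1\pm\delta)f$, for an inverse polynomial
$\delta$ fixed below. The coefficients that multiply $\hat f$ in the edge
weights are computed once, to $\Oh(nL)$ significant bits.

\medskip\noindent\emph{The two stages.}
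Let $Q$ be $I$ minus the discounted transition matrix of the uniformly
randomizing scheduler. Then $\nm{Q^{-1}}\le1/\alpha$, and the flow of this
scheduler is $f_\mu=(Q^{-\top}\one)_{\st(\mu)}/d_{\st(\mu)}\ge1/m$.
Lemma~\ref{lem:chain} provides the initial $\hat f$. Its flow is centred for
$c=\one/\hat f$, and $\nm c\le2m$.

The first stage uses this $c$ and lowers $t$ from $1$ to about, and at most,
$\alpha/(32mn)$. We then replace $c$ by $-b$. Since $\nm f_1\le n/\alpha$, this
raises $\dec$ by at most $1/8$, and one Newton iteration centres the flow
again. The second stage raises $t$ until $t\ge16mD^2$. Each stage has at most
$2^p$ phases, for an integer $p$ with $2^p=\Theta(nL+\log\nu)$.

At the end, Lemma~\ref{lem:refine} computes
$x(f)=x(\hat f)=\hat K^{-1}B(\hat fb)$ with error at most $1/(8D^2)$, at cost
$\Oh(NnL)$. A hat on a matrix means that it belongs to $\hat f$. By
Lemma~\ref{lem:path}(iv) and~\eqref{eq:discount}, the result, negated for the
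minimum, is within $3/(8D^2)$ of $v^*$.

\medskip\noindent\emph{Keeping the costs short.}
The vector $t\hat fc$ may be exponentially large, but the Newton iterate
depends on $c$ only modulo the range of $A$. We keep representatives of $c$ at
several precisions.

Write $\phi=t\hat f$ and $\gamma=\nu^2$. By Lemma~\ref{lem:path}(iii), no entry
of $\phi$ grows by a factor greater than $\gamma$ during a phase. Number the
phases of a stage from $0$, and put $c^{(p+1)}=c$. At the start of a phase,
take in decreasing order all $j\in\{0,\dots,p\}$ such that $2^j$ divides its
number. For each, compute a new vector $c^{(j)}$ with
\[ \nm{\phi c^{(j)}-(I-\hat TB)(\phi c^{(j+1)})}\le\delta_j/2,
 \qquad\text{where }\delta_j=\delta\gamma^{-2^{j+1}} . \]
We claim that at this moment
\begin{equation}\label{eq:short}
 \nm{\phi c^{(j)}}=O(\nu^2),\qquad
 \nm{\phi(c^{(j)}-c-Ax)}\le\delta_j\quad\text{for some }x .
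\end{equation}

For $j<p$, the vector $c^{(j+1)}$ is at most $2^j$ phases old. Its error
in~\eqref{eq:short} has therefore grown to at most
$\gamma^{2^j}\delta_{j+1}\le\delta_j/2$. For $j=p$ there is no inherited error.
The map $I-\hat TB$ changes its argument by a vector in the range of $\hat FA$,
which proves the second bound. This map also vanishes on that range. Up to the
inherited error, we may thus replace its argument by $\hat f\bar c$, where
$\bar c$ comes from the fact that $f$ is centred for $tc$. Now
$\nm{\hat f\bar c}\le2$, and $\nm{I-\hat TB}=O(mn)$ by
Lemma~\ref{lem:stable}(ii). This proves the first bound.

The argument $\phi c^{(j+1)}$ has norm $\nu^{O(2^j)}$, also when $j=p$. So
Lemma~\ref{lem:refine} computes $c^{(j)}$ at cost $\Oh(N2^j)$. This is done at
most $2^{p-j}$ times per stage. All representatives together cost
$\Oh(N2^p)=\Oh(NnL)$.

\medskip\noindent\emph{One step in finite precision.}
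Throughout a phase, the vector $g=\one-t\hat fc^{(0)}$ has norm $O(\nu^4)$.
By~\eqref{eq:short}, it is within $O(\delta\nu^4)$ of $\one-tf(c+Ax)$ for some
$x$, and $\Pi_f$ maps the latter vector to the Newton direction $\sigma$. For
the single iteration between the stages we use $g=\one+t\hat fb$, which is
already bounded.

Given an inverse polynomial $\eps$, choose $\delta\le\eps$ so small that
Lemma~\ref{lem:project} yields $\hat\sigma$ with
$\nm{\hat\sigma-\sigma}\le\eps$. Since $\nm\sigma\le3/8$, we have
$\hat f(\one+\hat\sigma)=(1\pm O(\eps))f^+$. The graph of this vector is thus
$O(\eps)$-balanced. We fix $\eps$ so small that Lemma~\ref{lem:refine} applies
to it. That lemma computes $z$, and hence the flow of
$\hat f(\one+\hat\sigma)$, with relative error $\delta/\nu^3$ at cost $\Oh(N)$.
The result is the new $\hat f$.

By Lemma~\ref{lem:stable}(ii), the flow $f$ of the new $\hat f$ satisfies
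$\hat f=(1\pm\delta)f$ and $f=(1\pm O(n\eps))f^+$. By
Lemma~\ref{lem:path}(ii), $\dec(f,tc)\le9/64+O(n\eps\sqrt m)$, which is at most
$1/4$ if $\eps$ is small enough. The conditions on $\eps$ do not involve
$\delta$, so these choices are consistent and the invariant is restored.

There are $\Oh(\sqrt m\,nL)$ steps, each of cost $\Oh(N\sqrt m)$. This gives
the stated bound.
\end{proof}

\begin{proof}[Proof (of Theorem~\ref{thm:main})]
The algorithm returns only in step~1, after an exact test. By
Lemma~\ref{lem:basic}, this test succeeds precisely for optimal schedulers.
Together with Theorem~\ref{thm:eval}, this proves correctness and~(a).

By Theorem~\ref{thm:opt} and Fact~\ref{fact:cf}, each execution of step~2 gives
$x=v^*$ with probability at least $1/2$. Suppose that it does. The slacks at
$x$ are then computed at cost $\Oh(NnL)$, as in Theorem~\ref{thm:eval}. An
optimal scheduler is apt and uses only transitions of slack zero, so the search
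in step~3 finds all of $\maybe$. The resulting $\eta$ is apt, since each
selected transition leads with positive probability to $U$ or to a state found
earlier. Also $(I-P^\eta)v^*=r^\eta$, and $I-P^\eta$ is non-singular by
Lemma~\ref{lem:basic}. Hence $v^\eta=v^*$, and the next execution of step~1
returns. The expected number of executions of each step is therefore $O(1)$,
which proves~(b).
\end{proof}

\section{Comparison of running times}\label{sec:compare}

In this section $N=O(n)$ and $L=O(\log n)$, and we omit factors $n^{o(1)}$.

\medskip\noindent\textbf{Length of the output.}
Consider the chain $n\to n-1\to\dots\to1\to U$ in which each move succeeds with
probability $1-2^{-L}$ and otherwise leads to a sink. It has $N=2n$. The
probability of state $i$ has reduced denominator $2^{iL}$, so the list of
fractions takes $\Omega(n^2L)$ bits. For sparse models and this form of output,
Theorem~\ref{thm:main}(a) is optimal up to a subpolynomial factor.

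\medskip\noindent\textbf{Checking a scheduler.}
The basis of~\cite{Giro} can be checked with any exact linear solver. The
sparse solver of Eberly et al.~\cite{EGGSV} is designed for a cost of
$n^{5/2}$ bit operations. Storjohann's solver~\cite{Sto} takes $n^\omega$,
which is at most $n^{9/4}$ by~\cite{omega}. Kelner's recent solver~\cite{Kel}
takes $Nn\log(\kappa/\eps)$ bit operations for condition number $\kappa$ and
error $\eps$. This is $n^3$ at the accuracy needed here. Direct use of
Laplacian solvers with exponentially small error also costs at least about
$Nn^2=n^3$ by the known analyses, as explained in~\cite{GNY}. Our bound is
$n^2$.

For polynomially conditioned chains, $n^2$ already follows from~\cite{CKP17}
and iterative refinement in the manner of Wan~\cite{Wan}. What is new in
Theorem~\ref{thm:eval} is that it holds for every chain.

\medskip\noindent\textbf{Computing the optimum.}
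General linear programs can be solved in matrix multiplication time, up to
factors that include the logarithm of the accuracy~\cite{CLS,LPomega}. Rounding
to an exact answer uses $\Theta(nL)$ bits of accuracy. The resulting bounds are
no better than $n^{\omega+1}$, currently $n^{13/4}$, before the length of the
numbers is charged; see~\cite{GPV} for that additional cost. Our bound is $n^3$
bit operations.

Graur, Sidford and Tu~\cite{GST} reduce exact to approximate solution for
discounted MDPs. Their bounds count arithmetic operations and are at least
$n^{\omega+1}$. Linear programming has also been shown to be strongly
polynomial~\cite{SPLP}. That is a guarantee of a different kind, and the
explicit exponent obtained in~\cite{SP50} is $50$.

\section{Discussion and further work}\label{sec:discussion}

\noindent\textbf{Origin of the techniques.}
The plan of checking the model checker's scheduler before optimizing is
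Giro's~\cite{Giro}. Recovering fractions from approximations has been used for
linear systems~\cite{Wan}, linear programs~\cite{GS} and model
checking~\cite{BMCSV}. Recursive doubling of the precision is a standard
device. Lemma~\ref{lem:stable} is a version of the entrywise stability of
Markov chains proved by O'Cinneide~\cite{OC}. Lowering a diagonal shift while
rescaling, as in Lemma~\ref{lem:chain}, comes from~\cite{CKP16,AJSS}.

Handling one range of weights at a time, with the heavier edges contracted,
comes from the condition number reduction in~\cite[Appendix~F]{CKP17}. The
guarantee there is in an energy norm, which says little about the lightest
edges. Lemma~\ref{lem:sweep} gives accuracy at all scales at once, using
$O(\log\nu)$-bit numbers.

Ghadiri, Nguyen and Yang~\cite{GNY} remove about $\sqrt n$ random states to
reduce the condition number of a chain to roughly $e^{\sqrt n}$. We use a
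similar sample to control a different matrix, through Lemma~\ref{lem:ground}.
The second sample in Lemma~\ref{lem:project} follows the ideas of uniform
sampling for matrix approximation~\cite{CLMMPS} and of low-rank
preconditioning~\cite{DMY}.

\medskip\noindent\textbf{Path following versus policy iteration.}
Theorem~\ref{thm:eval} lists all transitions with negative slack. It therefore
performs one round of exact policy iteration in $\Oh(NnL)$ expected bit
operations. Policy iteration can need exponentially many rounds, even for
reachability~\cite{CY}, whereas Theorem~\ref{thm:main}(b) costs about as much
as $m$ rounds. One may thus run up to $m$ rounds before step~2 without changing
the bound. This keeps the advantage of a nearly optimal scheduler that was
observed in~\cite{Giro}.

\medskip\noindent\textbf{Further work.}
Our results are asymptotic, and the method has not been implemented. Its
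working precision of $O(\log\nu)$ bits hides large constants. We claim no
improvement for dense models, and we do not know whether the factor $m$ in
Theorem~\ref{thm:main}(b) is necessary. The lower bound of
Section~\ref{sec:compare} concerns writing all the probabilities. It leaves
open whether optimality alone can be decided faster.

\end{document}
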